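# Existence and limits of unbiased mode decoding from finite channel representations

Claude

*Autonomous unpublished manuscript*

Channel representations and population codes summarize many measurements by the mean responses of finitely many tuning curves. A decoder should return the dominating mode, ignore distant outliers, and have no bias. We determine when these demands are compatible in a non-parametric noise model. Three quarters of the mass lie close to an unknown center in a bounded range. Within a window around this center, the distribution is symmetric under a compact orthogonal group $G$, and elsewhere it is arbitrary. Bias means the worst-case error for the expected channel vector. We prove that a finite channel basis with zero bias exists if and only if the identity component of $G$ fixes no non-zero vector. Thus, no tuning curves and no decoder are unbiased for a scalar feature, whereas isotropic noise in two or more dimensions is decoded exactly in closed form. In these dimensions, exact decoding remains possible for elliptical noise of unknown shape. For scalar features, we quantify the unavoidable bias. With compactly supported kernels at spacing $h$, the least bias is $\Theta(h^m)$ for fixed overlap $m\ge2$ and $e^{-\Theta(1/h)}$ for the best overlap. With $n$ freely placed copies of an even, compactly supported kernel, it is $e^{-\Theta(n\log n)}$. With $n$ arbitrary bounded tuning curves, it is at least $e^{-O(n^2\log n)}$.

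**Keywords:** channel representations, population codes, decoding, bias, robust estimation, symmetry

## 1. Introduction

A channel representation (Granlund, 2000) or population code (Zemel et al., 1998) stores a distribution of measurements as a vector of averaged responses. In contrast to a plain average, this vector keeps distant clusters apart, so that the dominating cluster can be extracted and the others discarded. The extracted value, however, tends to depend on the position of the cluster relative to the tuning curves.

Several methods aim at removing this *bias*. Denève et al. (1999) read out the population with a recurrent network, and Felsberg et al. (2006) reduce the grid effect by spline interpolation. Felsberg et al. (2015) ask for a decoding of the dominating mode that has no bias at all and needs little overlap. For three $\cos^2$ channels, they derive a recurrent scheme that preserves the decoded value. For more channels, they propose an inverse diffusion scheme and support it by simulations. This leaves open whether a finite channel vector contains enough information for *any* method to be both unbiased and insensitive to outliers.

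Earlier results cover parts of this question. The theory of shiftable filters (Simoncelli et al., 1992) and the Strang–Fix theory (Strang and Fix, 1973; Blu et al., 2001) describe how well prescribed functions are reproduced by linear combinations of channels. A decoder, however, may be non-linear, and it may use a different influence function at every position. In statistics, the mode is known not to be elicitable (Heinrich, 2014; Heinrich-Mertsching and Fissler, 2021), not even indirectly through finitely many identifiable statistics (Dearborn and Frongillo, 2020). Those results concern classes of densities without symmetry. We use the much more favorable model of a symmetric center with arbitrary tails, in which a single redescending M-estimator recovers the center exactly (Collins, 1976). Any remaining obstruction is therefore caused by the finite encoding.

The contributions of this paper are the following.

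- We characterize the noise symmetries for which unbiased decoding from finitely many channels is possible. Whenever it is possible, we give a closed-form decoder (Sections 2.2 and 2.3).
- We show that, in two or more dimensions, one finite basis decodes all locally elliptical distributions of the model exactly, without knowledge of their shape (Section 2.4).
- For scalar features, we prove a lower bound on the bias for arbitrary bounded tuning curves and arbitrary decoders (Section 3.1).
- For copies of one compactly supported kernel, we determine the best rate for free placement of an even kernel and for equal spacing (Sections 3.2 and 3.3).

All proofs are given in the Supplementary Material.

## 2. Materials and Methods

### 2.1. Encoding, Noise Model, and Bias

A *channel basis* is any finite family $\mathbf b=(b_1,\dots,b_n)$ of bounded Borel functions $\mathbb R^d\to\mathbb R$. A probability distribution $P$ is encoded as the *channel vector*

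$$\mathbf c(P)=\int \mathbf b(x)\,dP(x). \tag{1}$$

This is the limit of the usual average over independent measurements. A *decoder* is any map $D:\mathbb R^n\to\mathbb R^d$. This includes window selections, maximum-likelihood rules, and recurrent networks with any number of iterations.

Let $G$ be a closed subgroup of $\mathrm O(d)$ that fixes no non-zero vector, so that the symmetry singles out a center. Write $B(x,s)$ for the open ball and put $r=1/100$. For $\theta\in[0,1]^d$, the class $\mathcal P_G(\theta)$ consists of the distributions $P$ with two properties:

1. *Dominance.* The *core* $B(\theta,r)$ has mass at least $3/4$.
2. *Local symmetry.* The restriction of $P$ to the *window* $B(\theta,1)$ is invariant under $x\mapsto\theta+\gamma(x-\theta)$ for all $\gamma\in G$.

Outside the window, $P$ is arbitrary. The numerical constants are chosen for convenience. The *bias* of a basis is the error of its best decoder,

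$$\beta_G(\mathbf b)=\inf_D\ \sup_{\theta\in[0,1]^d}\ \sup_{P\in\mathcal P_G(\theta)}|D(\mathbf c(P))-\theta| . \tag{2}$$

Let $\Delta$ be the supremum of $|\theta-\theta'|$ over all $P\in\mathcal P_G(\theta)$ and $P'\in\mathcal P_G(\theta')$ with $\mathbf c(P)=\mathbf c(P')$. Then

$$\Delta/2\le\beta_G(\mathbf b)\le\Delta . \tag{3}$$

The first inequality holds because $P$ and $P'$ receive the same estimate. The second follows by returning any center that is consistent with the channel vector. In particular, an exact decoder exists if and only if $\beta_G(\mathbf b)=0$.

### 2.2. Closed-Form Decoding under Continuous Symmetry

Choose a smooth function $\rho$ with $|\rho'|\le1$, $\rho(s)=s$ for $s\le1/4$, and $\rho(s)=0$ for $s\ge3/4$. Define the vector field $\phi(x)=\rho(|x|)\,x/|x|$, with Jacobian $\phi'$. Choose a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $B(0,1/10)$ and vanishes outside $B(0,1/5)$. Let $Z$ be a finite grid that comes within $1/20$ of every point of $[0,1]^d$.

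At each $z\in Z$, we place the channels $\chi(x-z)$ and the components of $\phi(x-z)$ and $\phi'(x-z)$. Since $\phi'$ is symmetric, these are $(d+1)(d+2)/2$ smooth, compactly supported channels per grid point. They can be made non-negative by including one wider bump per grid point and adding a multiple of it to each of them.

The decoder selects a grid point $z$ with maximal $\chi$-coefficient and reads off

$$\mathbf g=\int\phi(x-z)\,dP(x),\qquad \mathbf H=\int\phi'(x-z)\,dP(x). \tag{4}$$

Let $G^\circ$ be the identity component of $G$, and let $A_1,\dots,A_q$ be a basis of its Lie algebra.

**Theorem 2.1.** *(Closed-form decoding)* Assume that $G^\circ$ fixes no non-zero vector. Then, for every $P\in\mathcal P_G(\theta)$, we have $\mathbf H\succeq\frac12 I$ and

$$\theta=z+\Big(\sum_i A_i^tA_i\Big)^{-1}\sum_i A_i^t\,\mathbf H^{-1}A_i\,\mathbf g . \tag{5}$$

For isotropic noise in the plane, equation (5) reduces to

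$$\theta=z+\frac{\mathbf H\mathbf g}{\det\mathbf H}. \tag{6}$$

The underlying geometry is known from the localization of circular image features by gradient lines (Förstner and Gülch, 1987; Parthasarathy, 2012) and by isophote curvature (Valenti and Gevers, 2008). The choice of $\phi$ makes it non-degenerate on the entire class $\mathcal P_G(\theta)$, and equation (5) extends it to general groups.

### 2.3. Characterization of Unbiased Decodability

Our main result states that the assumption of Theorem 2.1 is also necessary.

**Theorem 2.2.** *(Existence of unbiased channel bases)* A channel basis with $\beta_G(\mathbf b)=0$ exists if and only if $G^\circ$ fixes no non-zero vector.

If $G^\circ$ fixes a non-zero vector, then for every channel basis there are $\theta\ne\theta'$ and two smooth, strictly log-concave densities, in $\mathcal P_G(\theta)$ and $\mathcal P_G(\theta')$, that have modes $\theta$ and $\theta'$ and the same channel vector. Their ratios to isotropic Gaussians centered at $\theta$ and $\theta'$ can be taken arbitrarily close to 1 in the $C^2$ norm.

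Unbiased decoding is thus impossible for scalar features, where $G=\{\pm1\}$. It is also impossible for point symmetry in any dimension, for $k$-fold rotational symmetry in the plane with any finite $k\ge2$, and for the symmetry of a cylinder in $\mathbb R^3$. It is possible for isotropic noise in every dimension $d\ge2$.

### 2.4. Elliptical Noise of Unknown Shape

Noise in color or flow measurements is rarely isotropic, and its shape is usually unknown. Let $\mathcal E(\theta)$ consist of the distributions that satisfy the dominance condition and agree on $B(\theta,1)$ with a locally finite measure invariant under

$$x\mapsto\theta+LRL^{-1}(x-\theta),\qquad R\in\mathrm{SO}(d),$$

for some invertible matrix $L$. Both $L$ and the radial profile may depend on the distribution.

**Theorem 2.3.** *(Unknown elliptical shape)* For every $d\ge2$, there are a finite basis of smooth, compactly supported channels and a decoder $D$ such that $D(\mathbf c(P))=\theta$ for all $\theta\in[0,1]^d$ and all $P\in\mathcal E(\theta)$.

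The basis uses derivatives of $\phi$ up to order three. The reason for uniqueness is that infinitesimal rotations about two different centers combine, through double commutators, into a translation. No channel vector with a dominating cluster is invariant under a translation.

## 3. Results

We now determine how small the bias can be made for scalar features. Throughout this section, $d=1$, $G=\{\pm1\}$, and the subscript $G$ is omitted. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line. A subscript marks a dependence.

### 3.1. Arbitrary Tuning Curves

**Theorem 3.1.** *(Universal lower bound)* Every basis with $n\ge2$ channels satisfies

$$\beta(\mathbf b)\ge\exp(-Cn^2\log n). \tag{7}$$

The proof converts an accurate decoder into a low-rank matrix with the phases of a Fourier matrix. It then adapts the method of Forster (2002) for lower bounds on the sign rank.

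### 3.2. Identical Tuning Curves with Free Placement

**Theorem 3.2.** *(Free placement)* Let $\beta_n$ be the infimum of the bias over all bases $b_j(x)=b(x-z_j)$, $j=1,\dots,n$, where the $z_j$ are arbitrary and $b$ is even, bounded, and zero outside $[-1,1]$. For all sufficiently large $n$,

$$\exp(-Cn\log n)\le\beta_n\le\exp(-cn\log n). \tag{8}$$

The upper bound uses a non-negative, bell-shaped kernel placed on a regular grid and in a few tight clusters. The difference of two copies of an even kernel is odd about their midpoint. One copy is taken from the grid, and the other is interpolated very accurately within a cluster.

### 3.3. Equally Spaced Tuning Curves

The standard channel basis consists of the functions $b(x-jh)$ with integer $j$. We take $|jh|\le4$, which covers all windows, and a bounded kernel $b$ that is zero outside $[-1,1]$. The kernel need not be even. It has *overlap at most $m$* if it vanishes outside a half-open interval of length $mh$.

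**Theorem 3.3.** *(Spacing and overlap)* Let $\beta(h)$ be the infimum of the bias over all such kernels, and let $\beta(h,m)$ be the infimum over those with overlap at most $m$. For each fixed $m\ge2$ and all sufficiently small $h$,

$$c_mh^m\le\beta(h,m)\le C_mh^m,\qquad e^{-C/h}\le\beta(h)\le e^{-c/h}. \tag{9}$$

Both upper bounds are achieved by B-splines.

Since the number of channels is proportional to $1/h$, Theorems 3.2 and 3.3 show that equal spacing is asymptotically suboptimal, whatever kernel and decoder are used.

## 4. Discussion

Within the model of Section 2.1, the existence of an unbiased decoder is decided by the symmetry of the noise. This has three consequences for the design of channel systems.

1. For a scalar feature, no recurrent scheme removes the bias completely, because the information is already lost in the encoding.
2. Overlap cannot be replaced by better decoding. With equal spacing and overlap three, the worst-case bias is at least of order $h^3$ for every kernel and decoder. Each additional unit of overlap allows exactly one more power of $h$.
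3. Joint encoding of a vector-valued feature with locally elliptical noise can be exact with a fixed number of channels.

The outliers are essential for the negative results. If a scalar distribution with a dominating core is symmetric on the whole line, then $\theta=\arg\int e^{ix}dP$, and the population vector is exact. Our bounds also do not conflict with the three-channel invariance result of Felsberg et al. (2015), or with small errors observed for particular noise distributions.

We have not closed the gap between the exponents $n\log n$ and $n^2\log n$ for arbitrary tuning curves. Periodic feature domains are not treated, and the constants are not optimized. The decoder of Theorem 2.3 solves a finite system of algebraic equations, and we make no claim about its cost.

## Supplementary Material

### S1. Proof of Theorem 2.1

Some grid point has $\chi$-coefficient at least $3/4$, so the selected point $z$ does too. Hence $B(z,1/5)$ meets the core, and $|z-\theta|<0.21$. It follows that $\phi(\cdot-z)$ has compact support in the window and that $\phi'(x-z)=I$ on the core.

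The eigenvalues of $\phi'(x)$ are $\rho'(|x|)$ and $\rho(|x|)/|x|$, and they lie in $[-1,1]$. Therefore

$$\mathbf H\succeq\tfrac34I-\tfrac14I=\tfrac12I .$$

So far, only dominance has been used.

Let $A$ belong to the Lie algebra of $G$. By local symmetry, $\int\phi(\theta+e^{tA}(x-\theta)-z)\,dP$ does not depend on $t$. Differentiating at $t=0$ gives

$$\int\phi'(x-z)\,A(x-\theta)\,dP=0 .$$

Differentiating $\phi(e^{tA}x)=e^{tA}\phi(x)$ gives $\phi'(x)Ax=A\phi(x)$. With $x-\theta=(x-z)-(\theta-z)$, we obtain $A\mathbf g=\mathbf HA(\theta-z)$.

Take $A=A_i$, multiply by $A_i^t\mathbf H^{-1}$, and sum over $i$. The kernel of $\sum_iA_i^tA_i$ is the fixed space of $G^\circ$, which is zero. This proves (5). Equation (6) follows from $A^t\mathbf H^{-1}A=\mathbf H/\det\mathbf H$ for the planar quarter turn $A$. ∎

### S2. Proof of Theorem 2.2

**Lemma S1.** Let $F$ be a Euclidean space of positive dimension, $\Gamma\subset\mathrm O(F)$ a finite group, and $V\subset L^\infty(F)$ a finite-dimensional space. For almost every $\theta\in F$, no non-zero, compactly supported $f\in V$ satisfies

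$$\sum_{\gamma\in\Gamma}f(\theta+\gamma(y-\theta))=0\quad\text{for almost every }y. \tag{S1}$$

*Proof.* First, the elements of $V$ have only countably many different essential supports. For a ball $B$ with rational center and radius, let $V_B$ be the subspace of functions that vanish almost everywhere on $B$. Let $V(f)$ be the intersection of all $V_B$ that contain $f$. Since $\dim V<\infty$, it equals a finite intersection, so there are countably many possibilities for $V(f)$. Moreover, $f\in V_B$ holds exactly when $V(f)\subset V_B$. Thus $V(f)$ determines the support of $f$.

It therefore suffices to treat one fixed, non-empty compact support $K$. If $p\in K$ is farthest from $\theta$, then $-p$ is a subgradient at $\theta$ of the convex function $\max_{p\in K}(\frac12|p|^2-p\cdot\theta)$. Convex functions are differentiable almost everywhere, so the farthest point $p(\theta)$ is unique for almost every $\theta$.

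Adding the defining inequalities for two such points gives $(p(\theta)-p(\theta'))\cdot(\theta-\theta')\le0$. Hence the map $\theta\mapsto\theta-p(\theta)$ does not decrease distances, and its inverse is 1-Lipschitz. The preimage of the null set $\bigcup_{\gamma\ne I}\ker(\gamma-I)$ is therefore null.

Consequently, for almost every $\theta$, the point $p=p(\theta)$ is unique, and all points $\theta+\gamma(p-\theta)$ with $\gamma\neq I$ differ from $p$. They are as far from $\theta$ as $p$ is, so they lie outside $K$. Near $p$, equation (S1) then reads $f(y)=0$ almost everywhere. This contradicts $p\in K$. ∎

*Proof of the theorem.* Sufficiency is Theorem 2.1. Suppose that the fixed space $F$ of $G^\circ$ is non-zero. Since $G^\circ$ is normal in $G$ and has finite index, $G$ preserves $F$ and $F^\perp$, and it acts on $F$ through a finite group $\Gamma$. Move the origin to the center of the cube and consider only centers $\theta\in F$ inside the cube.

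Write $x=(y,w)\in F\oplus F^\perp$. Let $q_\theta(y)\nu(w)$ be an isotropic Gaussian density with center $\theta$ and a fixed variance, so small that the core has mass at least $7/8$. Let $\mathcal H_\theta$ be the space of all $\eta\in C_c^\infty(F)$ that are $\Gamma$-invariant about $\theta$ within $F\cap B(\theta,1)$. Consider

$$(1+\eta(y))\,q_\theta(y)\,\nu(w),\qquad \eta\in\mathcal H_\theta,\quad\int\eta\,q_\theta=0,\quad\|\eta\|_{C^2}<\delta . \tag{S2}$$

For small $\delta$, these are smooth, strictly log-concave densities in $\mathcal P_G(\theta)$. Their gradients at $\theta$ are fixed by $G$ and hence vanish, so their mode is $\theta$.

Let $V\subset L^\infty(F)$ be spanned by 1 and the functions $y\mapsto\int b_j(y,w)\nu(w)\,dw$. Choose a basis $1,v_1,\dots,v_k$ of $V$. The channel vector of (S2) is a function, independent of $\theta$, of the vector

$$\Big(\int v_i\,(1+\eta)\,q_\theta\Big)_{i\le k}\in\mathbb R^k .$$

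Let $K_\theta$ be the set of these vectors as $\eta$ varies.

Suppose that $K_\theta$ has empty interior. Then the linear map $\eta\mapsto(\int v_i\eta q_\theta)_i$ on $\{\eta\in\mathcal H_\theta:\int\eta q_\theta=0\}$ is not onto. So there is a non-constant $f\in V$ with $\int f\eta q_\theta=0$ on this subspace. After subtracting a constant from $f$, the same holds on all of $\mathcal H_\theta$.

Test functions supported outside the closed window show that $f$ has compact support. Globally $\Gamma$-invariant test functions give (S1). By Lemma S1, this happens only for a null set of centers.

Thus uncountably many of the sets $K_\theta$ have non-empty interior. Since $\mathbb R^k$ is separable, two of them intersect. This gives the two densities, and $\beta_G(\mathbf b)>0$ follows from (3). ∎

### S3. Proof of Theorem 2.3

For $z\in Z$, let $U_k(z)$ be the span of the functions $x^\alpha\partial^\mu\phi_l(x-z)$ with $l\le d$ and multi-indices $|\alpha|,|\mu|\le k$. The channels are the functions $\chi(\cdot-z)$ and bases of the spaces $U_3(z)$. An affine vector field $X$ acts on functions by $Xu=X\cdot\nabla u$, and it maps $U_k(z)$ into $U_{k+1}(z)$.

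Let $\mathfrak s(\theta,L)$ be the space of fields $x\mapsto LAL^{-1}(x-\theta)$ with $A$ antisymmetric. The decoder selects $z$ as in Section 2.2. It returns $\theta'$ from any pair $(\theta',L')$, with $L'$ invertible, that satisfies

$$\int X'u\,dP=0\qquad\text{for all }X'\in\mathfrak s(\theta',L'),\ u\in U_2(z). \tag{S3}$$

These equations depend on $P$ only through $\mathbf c(P)$. By Section S1, the functions $u$ have compact support in the window. Differentiating the invariance of $P$ shows that the true pair $(\theta,L)$ is a solution. We prove that every solution has $\theta'=\theta$.

Put $A_{ij}=E_{ij}-E_{ji}$ for $i<j$, where the $E_{ij}$ are the matrix units, and let $X_{ij}\in\mathfrak s(\theta,L)$ be the corresponding fields. For $X'\in\mathfrak s(\theta',L')$, define

$$Y=2d\,X'+\sum_{i<j}[X_{ij},[X_{ij},X']] .$$

When the commutators are expanded, every term of $Y\phi_l(\cdot-z)$ has the form $X_{ij}u$ or $X'u$ with $u\in U_2(z)$. Hence $\int Y\phi_l(\cdot-z)\,dP=0$.

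We compute $Y$ in the coordinates $y=L^{-1}(x-\theta)$. There, $X_{ij}=A_{ij}y$ and $X'=My+v$. The matrix $M$ is similar to an antisymmetric matrix, so $\operatorname{tr}M=0$. The double commutator is the field $[A_{ij},[A_{ij},M]]\,y+A_{ij}^2v$. Multiplication of matrix units gives

$$\sum_{i<j}A_{ij}^2=-(d-1)I,\qquad\sum_{i<j}A_{ij}MA_{ij}=M^t-(\operatorname{tr}M)I=M^t .$$

Therefore

$$Y=2(M-M^t)\,y+(d+1)\,v .$$

The first summand belongs to $\mathfrak s(\theta,L)$ and contributes zero to $\int Y\phi_l(\cdot-z)\,dP$. In the original coordinates, the second is the constant field $(d+1)Lv$. Thus $\mathbf HLv=0$, and $\mathbf H\succeq\frac12I$ gives $v=0$.

Every $X'\in\mathfrak s(\theta',L')$ therefore vanishes at $\theta$. For $d\ge2$, the only common zero of these fields is $\theta'$. ∎

### S4. Two Lemmas for Scalar Features

We write $\hat u(\omega)=\int u(x)e^{i\omega x}dx$ and $J=[-2,3]$. We use two classical results.

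*Separation* (Rockafellar, 1970, Theorem 11.3). Two disjoint, non-empty convex subsets of $\mathbb R^n$ are weakly separated by a hyperplane that does not contain both of them.

*Cartan's estimate* (Levin, 1964, Chapter I, Theorem 11). Let $S$ be holomorphic on $|\zeta|\le2eR$ with $S(0)=1$ and $|S|\le M$, and let $0<\eta\le1$. Then

$$\log|S(\zeta)|\ge-\big(2+\log\tfrac{3e}{2\eta}\big)\log M$$

on $|\zeta|\le R$, outside disks whose radii sum to at most $4\eta R$.

**Lemma S2.** *(Consequences of small bias)* There is an absolute $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $\beta(\mathbf b)<\varepsilon/2$. For every $\theta\in[0,\frac12]$, there are $f_\theta\in\operatorname{span}(1,b_1,\dots,b_n)$ and an odd function $g_\theta$, with $|g_\theta|\le1$ and support in $[-1,1]$, such that

$$\int_J|f_\theta(x)-g_\theta(x-\theta)|\,dx\le C\varepsilon,\qquad|f_\theta|\le C\varepsilon\ \text{ outside }J. \tag{S4}$$

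Moreover, for all $\Omega\ge1$ and $0<\delta\le\frac12$,

$$\big|\{\omega\in[0,\Omega]:|\hat g_\theta(\omega)|<\delta^{C\Omega}\}\big|\le\delta\,\Omega . \tag{S5}$$

*Proof.* Put $\theta'=\theta+\varepsilon$. By (3), the convex sets $\mathbf c(\mathcal P(\theta))$ and $\mathbf c(\mathcal P(\theta'))$ are disjoint. Separation gives a non-constant combination $f$ of the channels with

$$\int f\,dP\le\int f\,dP'\qquad\text{for all }P\in\mathcal P(\theta),\ P'\in\mathcal P(\theta').$$

By subtracting a constant and rescaling, we arrange $f(5)=0$ and $\sup|f|=1$.

Fix a smooth, even density $p$ with support in $(-r,r)$, and let

$$\kappa=\int f(x)\big(p(x-\theta')-p(x-\theta)\big)dx=-\varepsilon\int f(\theta+t)p'(t)\,dt+O(\varepsilon^2).$$

The class $\mathcal P(\theta)$ contains $\frac34p(\cdot-\theta)+\frac14Q$ whenever $Q$ is a point mass outside the window or an equal mixture of point masses at $\theta\pm t$. The same holds for $\theta'$. Comparing these distributions with those having $Q=\delta_5$ gives $\kappa\ge0$ and, for all $t$,

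$$e(t):=f(\theta+t)+f(\theta-t)\le6\kappa,\qquad \tilde e(t):=f(\theta'+t)+f(\theta'-t)\ge-6\kappa .$$

It also gives $|f|\le3\kappa$ outside $W=(\theta-1,\theta'+1)$.

Subtracting the two inequalities yields $f(x+2\varepsilon)-f(x)\ge-12\kappa$ for all $x$. From any point, at most $2/\varepsilon$ steps of length $2\varepsilon$ lead out of $W$. Stepping forward bounds $f$ from above, and stepping backward bounds it from below. Hence $1=\sup|f|\le27\kappa/\varepsilon$. For small $\varepsilon_0$, the expansion of $\kappa$ now shows

$$\kappa\le C\varepsilon,\qquad\Big|\int f(\theta+t)p'(t)\,dt\Big|\ge\tfrac1{30}.$$

The integrals of $e$ and $\tilde e$ over $[-2,2]$ differ by at most $4\varepsilon$, so $\int_{-2}^2e\ge-C\varepsilon$. Together with $e\le C\varepsilon$, this gives $\int_{-2}^2|e|\le C\varepsilon$. Set $f_\theta=f$, and set $g_\theta(t)=\frac12(f(\theta+t)-f(\theta-t))$ for $|t|<1$ and $g_\theta(t)=0$ otherwise. Then (S4) follows.

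Since $p'$ is odd, $|\int g_\theta p'|\ge1/30$. The Fourier transform of $p'$ is integrable, and $|\hat g_\theta|\le2$ on $\mathbb R$. By Parseval's formula, there is thus an $\omega_0\in[0,C]$ with $|\hat g_\theta(\omega_0)|\ge c$. The function $\hat g_\theta$ is entire and bounded by $2e^{|\omega|}$. Cartan's estimate for $\hat g_\theta(\omega_0+\cdot)/\hat g_\theta(\omega_0)$, with $R=\Omega+C$ and $\eta=\delta\Omega/(8R)$, gives (S5). ∎

Since $g_\theta$ is real and odd, $\hat g_\theta$ is purely imaginary on $\mathbb R$.

For the converse direction, let $\tau(x)=\frac12\max(0.6-|x|,0)$. Call $\psi$ an *influence function* if it is odd, 1-Lipschitz, supported in $(-1,1)$, and equal to $x$ on $[-\frac14,\frac14]$.

**Lemma S3.** *(Sufficient condition)* Suppose that, for every $\theta\in[0,1]$, the span of the channels contains a function within $1/500$ of $\tau(\cdot-\theta)$ and a function within $\eta$ of $\psi(\cdot-\theta)$, both in the uniform norm. Here $\psi$ is an influence function that may depend on $\theta$. Then $\beta(\mathbf b)\le4\eta$.

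*Proof.* Let $P\in\mathcal P(\theta)$ and $P'\in\mathcal P(\theta')$ have the same channel vector. Then

$$\int\tau(x-\theta)\,dP'\ge\tfrac34\cdot0.295-\tfrac2{500}>0.217 .$$

If $|\theta-\theta'|>0.24$, the same integral is at most $\frac34\cdot0.185+\frac14\cdot0.3<0.214$. Hence $|\theta-\theta'|\le0.24$.

Let $\psi$ be the influence function chosen for $\theta$. Local symmetry gives $\int\psi(x-\theta)\,dP=0$ and $\int\psi(x-\theta')\,dP'=0$. Therefore

$$\Big|\int\big(\psi(x-\theta)-\psi(x-\theta')\big)\,dP'\Big|\le2\eta .$$

The integrand equals $\theta'-\theta$ on the core of $P'$, and its modulus is at most $|\theta'-\theta|$ everywhere. Thus $\frac12|\theta-\theta'|\le2\eta$, and (3) applies. ∎

For smoothing, we use repeated box filters, as in Hörmander (1983, Section 1.3). Let $s_k$ be the $k$-fold convolution of the uniform density on $[-\frac1{500k},\frac1{500k}]$. It is even and supported in $[-\frac1{500},\frac1{500}]$. For bounded continuous $u$,

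$$\|(u*s_k)^{(k)}\|_\infty\le(500k)^k\|u\|_\infty,\qquad|\hat s_k(\omega)|\le(500k/|\omega|)^k. \tag{S6}$$

### S5. Proof of Theorem 3.1

We use the following theorem of Forster (2002). Let $a_1,\dots,a_M\in\mathbb R^N$, $M\ge N$, be such that any $N$ of them are linearly independent. Then there is an invertible matrix $T$ for which the unit vectors $\tilde a_s=Ta_s/|Ta_s|$ satisfy $\sum_s\tilde a_s\tilde a_s^t=(M/N)I$.

Put $N=n+1$, $M=17N^2$, and $\delta=1/(6N)$. Let $\sigma$ be the threshold in (S5) for this $\delta$ and $\Omega=2\pi M$, so that $\sigma\ge\exp(-Cn^2\log n)$. Suppose that $\beta(\mathbf b)<\varepsilon/2$, where $\varepsilon=c\sigma$ with a sufficiently small $c$.

For $s,t=0,\dots,M-1$, put $\theta_s=s/(2M)$ and $\omega_t=\omega_*+2\pi t$. Call $(s,t)$ *good* if $|\hat g_{\theta_s}(\omega_t)|\ge\sigma$. Averaging (S5) over $\omega_*\in[0,2\pi)$, we find an $\omega_*$ for which at most $\delta M^2$ pairs are not good.

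Let $a_s\in\mathbb R^N$ be the coefficient vector of $f_{\theta_s}$, and let $y_t=\int_J(1,\mathbf b(x))\,e^{i\omega_tx}dx\in\mathbb C^N$. With the bilinear dot product, (S4) gives

$$F_{st}:=a_s\cdot y_t=e^{i\omega_t\theta_s}\,\hat g_{\theta_s}(\omega_t)+O(\varepsilon).$$

Put $\Phi_{st}=-e^{-2i\omega_t\theta_s}$. Up to unimodular row factors, this is the Fourier matrix, so its operator norm is $\sqrt M$. Since $\hat g_\theta$ is imaginary, every good pair satisfies

$$\operatorname{Re}(\Phi_{st}F_{st}^2)>\tfrac12|F_{st}|^2. \tag{S7}$$

These strict inequalities survive a small perturbation of the $a_s$, so we may assume that Forster's theorem applies. Let $\tilde y_t$ be the normalization of $(T^{-1})^ty_t$. If $y_t=0$, its column contains no good pair, and we take any unit vector.

The numbers $\tilde F_{st}=\tilde a_s\cdot\tilde y_t$ still satisfy (S7) on good pairs. They also satisfy $|\tilde F_{st}|\le1$ and $\sum_{s,t}|\tilde F_{st}|^2=M^2/N$. Hence

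$$\operatorname{Re}\sum_{s,t}\Phi_{st}\tilde F_{st}^2\ge\frac{M^2}{2N}-\frac32\delta M^2=\frac{M^2}{4N}.$$

On the other hand, $\tilde F_{st}^2=(\tilde a_s\otimes\tilde a_s)\cdot(\tilde y_t\otimes\tilde y_t)$ is a product of unit vectors. Applying the operator norm in each tensor coordinate, followed by the Cauchy–Schwarz inequality, bounds the same sum by $M^{3/2}$. Thus $M\le16N^2$, a contradiction. ∎

### S6. Proof of Theorem 3.2

*Upper bound.* Let $k\ge500$ and $b=\tau*s_k$. Use the centers $j/k$ for $0\le j\le2k$. In addition, use $k$ distinct centers in each of the intervals

$$I_i=[y_i-1/k,\ y_i],\qquad y_i=i/50-0.29,\qquad i=0,\dots,49 .$$

This gives $52k+1$ channels. The channel at the grid point nearest to $\theta$ is within $1/500$ of $\tau(\cdot-\theta)$.

For $\theta\in[i/50,(i+1)/50]$, choose a grid point $z$ with $2\theta-z\in I_i$. Then $u=z-\theta$ lies in $[0.29,0.312]$. The function $\tau(x-u)-\tau(x+u)$ equals $x$ for $|x|\le0.288$ and vanishes for $|x|\ge0.912$. Hence $\psi(x)=b(x-u)-b(x+u)$ is an influence function, and

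$$\psi(x-\theta)=b(x-z)-b(x-(2\theta-z)).$$

The first term is a channel. For the second, interpolate $y\mapsto b(x-y)$ by a polynomial at the $k$ centers in $I_i$, and evaluate at $y=2\theta-z$. The result is a combination of channels with weights independent of $x$. By (S6), the error is at most

$$\|b^{(k)}\|_\infty\,k^{-k}/k!\le500^k/k!\,.$$

Lemma S3 with $k=\lfloor(n-1)/52\rfloor$ gives the upper bound in (8).

*Lower bound.* Suppose that $\beta(\mathbf b)<\varepsilon/2$ with $\varepsilon=n^{-C_0n}$, where $C_0$ is a sufficiently large constant. Choose $\theta\in[0,\frac12]$ such that $2\theta$ has distance at least $1/(4n^2)$, modulo $2\pi$, from every sum $z_j+z_l$. This is possible because the excluded values of $2\theta$ have measure at most $\frac12$. The numbers $\zeta_j=e^{i(z_j-\theta)}$ then satisfy

$$|\zeta_j-\bar\zeta_l|\ge3\varrho\quad\text{for all }j,l,\qquad\varrho=1/(21n^2).$$

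Write $f_\theta=a_0+\sum_ja_jb(\cdot-z_j)$. Far from the origin, $f_\theta=a_0$, so $|a_0|\le C\varepsilon$. The function $f_\theta-a_0$ vanishes outside a set of measure $2n$. Hence (S4) gives

$$\hat b(\omega)A(\omega)=\hat g_\theta(\omega)+O(n\varepsilon),\qquad A(\omega)=\sum_{j=1}^na_je^{i\omega(z_j-\theta)}.$$

By (S5) with $\Omega=2n$ and $\delta=1/(4n)$, there is an $\omega_*\in[0,1)$ with $|\hat g_\theta(\omega_*+q)|\ge n^{-Cn}$ for all $q=0,\dots,2n-1$. Put $A_q=A(\omega_*+q)=\sum_j\alpha_j\zeta_j^q$. Since $\hat b$ is real and $\hat g_\theta$ is imaginary,

$$A_q\ne0,\qquad|\operatorname{Re}A_q|\le\varepsilon\,n^{Cn}|A_q| . \tag{S8}$$

Let $q_0$ maximize $|A_q|$. Let $Q(\zeta)=\sum_{q<2n}Q_q\zeta^q$ be the polynomial of least degree with $Q(\zeta_j)=\zeta_j^{q_0}$ and $Q(\bar\zeta_j)=0$ for all $j$. Then

$$A_{q_0}=\sum_qQ_q\cdot2\operatorname{Re}A_q . \tag{S9}$$

To bound $Q$, list its distinct interpolation nodes as $\xi_1,\xi_2,\dots$, and let $U$ be the union of the disks of radius $\varrho$ about the $\zeta_j$. By the residue theorem, the coefficients of $Q$ in Newton form are

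$$\frac1{2\pi i}\oint_{\partial U}\frac{\zeta^{q_0}\,d\zeta}{(\zeta-\xi_1)\cdots(\zeta-\xi_l)},\qquad l\le2n .$$

Every node has distance at least $\varrho$ from $\partial U$, so these coefficients have modulus at most $n\,4^n\varrho^{-2n}$. Each Newton basis polynomial has absolute coefficient sum at most $4^n$. Thus $\sum_q|Q_q|\le n^{Cn}$.

Equations (S8) and (S9) now give $1\le\varepsilon\,n^{Cn}$, which is false for large $C_0$. ∎

### S7. Proof of Theorem 3.3

We use a form of the Zak transform,

$$Z_\omega u(x)=h\sum_{j\in\mathbb Z}u(x+jh)\,e^{i\omega(x+jh)} .$$

This function is $h$-periodic. Its mean is $\hat u(\omega)$, and its Fourier coefficients are the numbers $\hat u(\omega+2\pi l/h)$, $l\in\mathbb Z$. With $\|\cdot\|$ denoting the mean modulus over one period, we have $\|Z_\omega u\|\le\|u\|_{L^1}$.

*Upper bounds.* Let $m\ge2$ and $mh\le1/125$. Let $b$ be the $m$-fold convolution of the uniform density on $[-h/2,h/2]$. Since $h\sum_jb(x-jh)=1$, the function $h\sum_j\tau(jh-\theta)\,b(x-jh)$ is within $1/500$ of $\tau(x-\theta)$.

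Let $\psi_0$ be the odd function that equals $x$ on $[0,0.3]$, equals $0.6-x$ on $[0.3,0.6]$, and vanishes beyond. Put $\psi_1=\psi_0*s_m$ and $\psi=\psi_1*b$. Then $\psi$ is an influence function, and Fourier inversion gives

$$h\sum_j\psi_1(jh-\theta)\,b(x-jh)-\psi(x-\theta)=\frac1{2\pi}\int\hat\psi_1(\omega)\,e^{-i\omega(x-\theta)}\big(Z_\omega b(x)-\hat b(\omega)\big)\,d\omega .$$

We have $|Z_\omega b-\hat b(\omega)|\le C|h\omega|^m$. For $|h\omega|\le\pi$, this follows by summing

$$|\hat b(\omega+2\pi l/h)|=\frac{|\sin(h\omega/2)|^m}{|h\omega/2+\pi l|^m}$$

over $l\ne0$. For $|h\omega|>\pi$, the trivial bound 2 suffices.

By (S6) and $|\hat\psi_0(\omega)|\le C/(1+\omega^2)$, the approximation error is at most $C(500mh)^m$. Lemma S3 gives the first upper bound in (9). The choice $m=\lfloor1/(1000h)\rfloor$ gives the second.

*Lower bounds.* Fix $\Omega\ge1$, and let $\sigma$ be the threshold in (S5) for $\delta=1/100$. Suppose that $\beta(\mathbf b)<\varepsilon/2$ with $\varepsilon\le c\sigma$ and $c$ sufficiently small. Wherever $\hat b(\omega)\ne0$, put $w_\omega=Z_\omega b/\hat b(\omega)$. This function has mean 1. We first show that there is a set $T\subset[0,\Omega]$ of measure at least $0.98\,\Omega$ on which $\hat b\ne0$ and

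$$\|w_\omega-1\|\le C\varepsilon/\sigma^2 . \tag{S10}$$

Let $\theta\in[0,h/2]$. As in Section S6, the constant term of $f_\theta$ is $O(\varepsilon)$. The remainder $f=\sum_ja_jb(\cdot-jh)$ is supported in $[-5,5]$, so $\|f-g_\theta(\cdot-\theta)\|_{L^1}\le C\varepsilon$. In particular,

$$\|f\|_{L^1}\le C,\qquad\|f+f(2\theta-\cdot)\|_{L^1}\le C\varepsilon .$$

If $|\hat g_\theta(\omega)|\ge\sigma$, then $\lambda=\hat f(\omega)$ has modulus at least $\sigma/2$. Since $Z_\omega f$ is a scalar multiple of $Z_\omega b$, it follows that $\hat b(\omega)\ne0$, $Z_\omega f=\lambda w_\omega$, and $\|w_\omega\|\le C/\sigma$. Applying $Z_\omega$ to $f+f(2\theta-\cdot)$ gives

$$\big\|\lambda w_\omega+e^{2i\omega\theta}\bar\lambda\,\bar w_\omega(2\theta-\cdot)\big\|\le C\varepsilon .$$

Taking the mean shows $|\lambda+e^{2i\omega\theta}\bar\lambda|\le C\varepsilon$. Therefore

$$\|w_\omega-\bar w_\omega(2\theta-\cdot)\|\le C\varepsilon/\sigma^2 . \tag{S11}$$

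The set of pairs $(\theta,\omega)$ with $\hat b(\omega)\neq0$ that satisfy (S11) is measurable. By (S5), it contains at least 99% of $[0,\Omega]$ for each $\theta$. Let $T$ be the set of $\omega$ for which it contains more than half of $[0,h/2]$. Fubini's theorem gives $|T|\ge0.98\,\Omega$.

For $\omega\in T$, every shift $s$ can be written as $2\theta-2\theta'$ modulo $h$, with both $\theta$ and $\theta'$ satisfying (S11). Hence $\|w_\omega-w_\omega(\cdot+s)\|\le C\varepsilon/\sigma^2$. Averaging over $s$ proves (S10).

*Unrestricted overlap.* Take $\Omega=4\pi/h$, and choose $\omega$ such that both $\omega$ and $\omega'=\omega+2\pi/h$ lie in $T$. The ratio $\hat b(\omega')/\hat b(\omega)$ is a Fourier coefficient of $w_\omega-1$, and its reciprocal is a Fourier coefficient of $w_{\omega'}-1$. One of the two has modulus at least 1. By (S10), $\varepsilon\ge c\sigma^2\ge e^{-C/h}$.

*Overlap $m$.* Take $\Omega=1$, so that $\sigma$ is an absolute constant. Choose $\omega_0,\dots,\omega_m\in T$ with mutual distances at least $1/(4m)$. There is an interval $I$ of length $h$ on which at most $m$ of the functions $b(\cdot+jh)$ are not identically zero. On $I$, the $m+1$ functions $e^{-i\omega_lx}w_{\omega_l}(x)$ lie in their span. They thus satisfy a linear relation with coefficients $\alpha_l$, where $\max_l|\alpha_l|=1$. By (S10), the sum

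$$E(x)=\sum_{l=0}^m\alpha_le^{-i\omega_lx}$$

has mean modulus at most $C_m\varepsilon$ on $I$.

The Vandermonde matrix of the $\omega_l$ has an inverse bounded in terms of $m$. So one of the Taylor coefficients of $E$ of order at most $m$, taken at the left end of $I$, has modulus at least $c_m$. By equivalence of norms on polynomials of degree at most $m$, the mean modulus of $E$ on $I$ is at least $c_mh^m-C_mh^{m+1}$. Hence $\varepsilon\ge c_mh^m$ for small $h$.

In both cases, the assumption $\beta(\mathbf b)<\varepsilon/2$ fails once $\varepsilon$ is below the stated bound. This proves the lower bounds in (9). ∎

## References

Blu, T., Thévenaz, P., and Unser, M. (2001). MOMS: maximal-order interpolation of minimal support. *IEEE Trans. Image Process.* 10, 1069–1080.

Collins, J. R. (1976). Robust estimation of a location parameter in the presence of asymmetry. *Ann. Stat.* 4, 68–85.

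Dearborn, K., and Frongillo, R. (2020). On the indirect elicitability of the mode and modal interval. *Ann. Inst. Stat. Math.* 72, 1095–1108.

Denève, S., Latham, P. E., and Pouget, A. (1999). Reading population codes: a neural implementation of ideal observers. *Nat. Neurosci.* 2, 740–745.

Felsberg, M., Forssén, P.-E., and Scharr, H. (2006). Channel smoothing: efficient robust smoothing of low-level signal features. *IEEE Trans. Pattern Anal. Mach. Intell.* 28, 209–222.

Felsberg, M., Öfjäll, K., and Lenz, R. (2015). Unbiased decoding of biologically motivated visual feature descriptors. *Front. Robot. AI* 2:20.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 612–625.

Förstner, W., and Gülch, E. (1987). "A fast operator for detection and precise location of distinct points, corners and centres of circular features," in *ISPRS Intercommission Workshop* (Interlaken).

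Granlund, G. H. (2000). "An associative perception-action structure using a localized space variant information representation," in *Proc. Int. Workshop on Algebraic Frames for the Perception-Action Cycle* (Heidelberg: Springer).

Heinrich, C. (2014). The mode functional is not elicitable. *Biometrika* 101, 245–251.

Heinrich-Mertsching, C., and Fissler, T. (2021). Is the mode elicitable relative to unimodal distributions? arXiv:2109.00464.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I.* Berlin: Springer.

Levin, B. Ja. (1964). *Distribution of Zeros of Entire Functions.* Providence, RI: American Mathematical Society.

Parthasarathy, R. (2012). Rapid, accurate particle tracking by calculation of radial symmetry centers. *Nat. Methods* 9, 724–726.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton, NJ: Princeton University Press.

Simoncelli, E. P., Freeman, W. T., Adelson, E. H., and Heeger, D. J. (1992). Shiftable multiscale transforms. *IEEE Trans. Inf. Theory* 38, 587–607.

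Strang, G., and Fix, G. (1973). "A Fourier analysis of the finite element variational method," in *Constructive Aspects of Functional Analysis* (Rome: Edizioni Cremonese), 793–840.

Valenti, R., and Gevers, T. (2008). "Accurate eye center location and tracking using isophote curvature," in *IEEE Conference on Computer Vision and Pattern Recognition* (Anchorage, AK).

Zemel, R. S., Dayan, P., and Pouget, A. (1998). Probabilistic interpretation of population codes. *Neural Comput.* 10, 403–430.
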